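\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}

\newcommand{\NC}{\ensuremath{\mathrm{NC}}}
\newcommand{\PT}{\ensuremath{\mathrm{P}}}
\newcommand{\PSPACE}{\ensuremath{\mathrm{PSPACE}}}
\newcommand{\polyL}{\ensuremath{\mathrm{polyL}}}
\newcommand{\vx}{\vec{x}}
\newcommand{\vy}{\vec{y}}
\newcommand{\vw}{\vec{w}}
\newcommand{\vu}{\vec{u}}
\newcommand{\vv}{\vec{v}}

\begin{document}
\title{\Large The parallel computation thesis for active self-assembly,\\ with time measured in rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the nubot model of molecular self-assembly a single rule application can push, pull or be blocked by arbitrarily distant parts of an assembly. Chen, Xin and Woods showed that nubots solve every problem in \NC{} in polylogarithmic expected time, and asked for upper bounds. We give an exact characterisation when time is measured in asynchronous rounds, that is, in the worst case over all bounded delays of the rules. Nubots that use polylogarithmically many rounds and polynomially many monomers decide exactly \NC, and nubots that use polynomially many rounds decide exactly \PSPACE. This holds for arbitrary rule sets in the original model, which includes agitation. It also holds without agitation if movement rules act only on bonded monomers. Our upper bounds do not apply to algorithms that are fast only in expectation.

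The main obstacle is that one round can contain linearly many interacting movements. We show that finding the effect of a given list of movements is \PT-complete, even if only two directions occur. Nevertheless, in both versions of the model above, some complete round can always be found and carried out in \NC. The proof turns pushing into max-plus matrix multiplication, and blocking into minimum-cost flow in a planar graph.
\end{abstract}

\section{Introduction}\label{sec:intro}

The nubot model of Woods, Chen, Goodfriend, Dabby, Winfree and Yin~\cite{nubots} describes molecular assemblies that grow and move. Finite-state monomers sit on a grid, interact in pairs, and appear and disappear. A monomer can also step around a neighbour, and then everything attached to it or in its way moves too. Many such steps add up, as the strokes of the motors in a muscle fibre do, and so a nubot assembly can change shape exponentially faster than a cellular automaton.

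What kind of computer is this? The standard point of comparison is the \emph{parallel computation thesis}~\cite{goldschlager82}, which says that time on a reasonable parallel machine is polynomially related to space on a Turing machine. On the usual such machines, polylogarithmic time with polynomial hardware gives the class \NC. Chen, Xin and Woods~\cite{cxw} proved that nubots are at least as powerful as \NC. For a converse one has to simulate nubots in parallel, and here the non-local movement rule is a real obstacle. The set of monomers that a motor moves, and whether it can move at all, depends on all earlier movements anywhere in the assembly.

In this paper we prove the converse for nubot algorithms whose speed does not depend on how the delays of individual rules are distributed.

\subsection{Previous work on active self-assembly with movement}

Woods et al.~\cite{nubots} build lines, squares and computable shapes and patterns quickly. They simulate nubots sequentially in polynomial time, and ask whether polylogarithmic-time nubots can be simulated by circuits of polylogarithmic depth~\cite[Section~8]{nubots}. Chen, Xin and Woods~\cite{cxw} decide every language in $\NC^i$ in expected time $O(\log^{i+3}n)$ with a constant number of states. They ask for upper bounds on the power of the model, and in particular for space or depth bounds on computing many applications of the movable set~\cite[Section~1.4]{cxw}. Chen et al.~\cite{agitation} show that uncontrolled motion, called agitation, suffices for fast growth. We know of no earlier parallel simulation of nubots.

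The closest models elsewhere are synchronous. Reconfigurable meshes communicate over long distances but do not move, and their complexity was studied by Ben-Asher et al.~\cite{benasher}. Amoebots with joint movements~\cite{joint,joint2} push and pull each other, but the algorithm is required to avoid conflicting movements. A nubot algorithm may let movements conflict, and the synchronization routines of~\cite{nubots,cxw} depend on blocking.

\subsection{Main result}\label{sec:results}

We measure time as is usual for asynchronous distributed algorithms~\cite{lynch}. An adversary chooses the order of the transitions. A \emph{round} is complete when each transition that was applicable at its start has been applied or has at some moment been inapplicable. Up to a factor of two, the number of rounds is the worst-case running time when each transition has an arbitrary delay of at most one time unit.

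We treat two versions of the model.
\begin{description}
\item[Model A] is the original model of~\cite{nubots}. It has agitation, and rule sets are arbitrary.
\item[Model B] has no agitation, as in the definitions of~\cite{cxw}, and we require that a movement rule acts on two monomers that share a bond, rigid or flexible. The rule may change or break this bond.
\end{description}
Let \polyL{} be the class of languages decidable in deterministic polylogarithmic space. In the following theorem a single finite rule set handles all input lengths.

\begin{thm}\label{thm:main}
In each of Models A and B, a language is
\begin{enumerate}
\item in \NC{} if and only if some rule set decides it in $\log^{O(1)}n$ rounds with $n^{O(1)}$ monomers;
\item in \polyL{} if and only if some rule set decides it in $\log^{O(1)}n$ rounds;
\item in \PSPACE{} if and only if some rule set decides it in $n^{O(1)}$ rounds.
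\end{enumerate}
\end{thm}

So in these models no \PT-complete problem is decided in polylogarithmically many rounds with polynomially many monomers, unless $\NC=\PT$. The proof also gives an unconditional lower bound, whatever the number of monomers.

\begin{cor}\label{cor:lower}
If $L$ is \PSPACE-complete under logspace reductions, then there is an $\varepsilon>0$ such that no rule set of Model A or B decides $L$ in $O(n^{\varepsilon})$ rounds.
\end{cor}

The questions in~\cite{nubots,cxw} were posed for expected time, so we explain how the two measures compare. An algorithm that uses $R$ rounds and $m$ monomers has expected time $O(R\log m)$ (Lemma~\ref{lem:time}). Also, the standard tool for bounding the expected time of nubots~\cite[Lemma~2]{cxw} is in effect a bound on rounds. It assumes that every required rule application ends a chain of at most $k$ applications, each of which stays applicable once its predecessors are done, and such a system finishes in $k$ rounds. However, the measures are different. If any one of many transitions suffices for progress, then the expected wait is very short, while an adversary can make it last a round. Theorem~\ref{thm:main} does not bound algorithms that owe their speed to such races, or to a favourable random order of events.

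\subsection{Overview of results and paper structure}

Section~\ref{sec:defs} contains the definitions. Section~\ref{sec:example} illustrates rounds with an insertion routine that we need later.

\subsubsection{Multiple applications of the movable set}

Section~\ref{sec:movable} addresses the question of~\cite{cxw} about the movable set, which does not involve any measure of time.

\begin{thm}\label{thm:list}
Suppose we are given a configuration and a list of movements and agitations.
\begin{enumerate}
\item[(a)] If all of them have the same direction, then in $\NC^2$ we can decide whether they are applicable in the given order and, if so, compute the resulting configuration.
\item[(b)] If two opposite directions are allowed, then deciding whether a given monomer ends at a given point is \PT-complete. This holds with one monomer state, no flexible bonds and no agitations.
\end{enumerate}
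\end{thm}

\subsubsection{Fast parallel simulation of a round}

By part (b), a fast parallel simulator cannot follow a schedule chosen by someone else, unless $\NC=\PT$. It has to choose its own. Maximal independent sets behave in a similar way: the one given by a prescribed order is \PT-complete to compute~\cite{cook}, yet some maximal independent set can be found in \NC~\cite{kw}. Section~\ref{sec:round} proves our main technical result.

\begin{thm}\label{thm:round}
There is a constant $c$ such that for every rule set of Model A or B the following can be done in $\NC^c$. Given a configuration $C$ with $m$ monomers, output a round that starts at $C$, together with its last configuration. The round has $O(m)$ transitions and its last configuration has at most $7m$ monomers.
\end{thm}

We handle one direction at a time, so that Theorem~\ref{thm:list}(a) applies. What remains is to decide which motors move, and in which order, so that all others end up blocked or displaced. The possible displacements of an assembly along one axis are the solutions of a planar system of difference constraints. One minimum-cost flow computation gives a solution in which as many motors as possible have moved. That solution need not be reachable, because it may require several motors to move at the same instant. The core of the proof is to find a constant fraction of the motors for which it can be reached one movement at a time.

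\subsubsection{Proof overview of main result}

Iterating Theorem~\ref{thm:round} gives the upper bounds in Theorem~\ref{thm:main}. The circuit simulation of~\cite{cxw} is analysed in expected time, so for the other direction we give a separate construction in Section~\ref{sec:atm}. It uses the insertion and synchronization ideas of~\cite{nubots,cxw} to make two adjacent lines of monomers act as a vector machine in the style of Pratt and Stockmeyer~\cite{ps}. Section~\ref{sec:proof} combines the two directions.

\subsection{Future work and open questions}

Does Theorem~\ref{thm:round} hold without agitation when movement rules may act on unbonded neighbours? In Model A our simulator uses agitation to separate such pairs. Without it, the case that seems hardest is a movement that joins its two monomers by a rigid bond.

Our two simulations each lose polylogarithmic factors, and we have not tried to minimise them. Is there an exact description of $O(\log^k n)$ rounds for each $k$? In particular, is a flow computation needed to simulate a round, or do shortest paths suffice?

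\section{The nubot model and other definitions}\label{sec:defs}

We follow~\cite{nubots,cxw}. The grid is $\mathbb{Z}^2$, and two points are neighbours if their difference lies in $\mathcal{D}=\{\pm\vx,\pm\vy,\pm\vw\}$, where $\vx=(1,0)$, $\vy=(0,1)$ and $\vw=(-1,1)$. This is the triangular grid. A \emph{row} is a line of points parallel to $\vx$. A \emph{configuration} is a finite set of monomers on distinct points, each with a state from a finite set, together with a bond type for each pair of neighbouring monomers. The types are rigid, flexible and null, and null means that there is no bond.

A \emph{rule} $(s_1,s_2,b,\vu)\to(s_1',s_2',b',\vu\,')$ applies to a monomer in state $s_1$ and a monomer in state $s_2$ at relative position $\vu\in\mathcal{D}$ with bond type $b$. It replaces the states, bond type and relative position by those on its right side. The rule is \emph{local} if $\vu\,'=\vu$. A local rule may use the symbol $\mathsf{empty}$ in place of a state, though not for both $s_1$ and $s_2$, and so it can create and delete monomers.

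Otherwise it is a \emph{movement rule}. Then $\vu\,'$ and $\vu\,'-\vu$ are in $\mathcal{D}$, and no state is $\mathsf{empty}$. Either monomer may be chosen as the \emph{arm} $A$, and the other is the \emph{base} $B$. The base stays in place and the arm is translated by the vector $\vv\in\mathcal{D}$ that gives the new relative position. We call $\vv$ the \emph{direction} of the movement.

Call a set of monomers \emph{$\vv$-closed} if translating it by $\vv$, with all other monomers fixed, causes no collision, preserves the relative position of every rigidly bonded pair, and keeps every flexibly bonded pair adjacent. The \emph{movable set} is the smallest set that contains $A$ and is $\vv$-closed when the bond between $A$ and $B$ is ignored. If this set contains $B$ then the movement is \emph{blocked} and is not applicable. Otherwise the whole set is translated with $A$. An \emph{agitation} of a monomer $A$ in direction $\vv$ translates the smallest $\vv$-closed set that contains $A$. In Model A all agitations are always applicable.

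Monomers keep their identity when they move or change state. A \emph{transition} is a local rule together with the monomers it acts on, or a movement rule together with its arm and base, or an agitation. A \emph{trajectory} is a finite sequence of configurations, each obtained from the previous one by a specified applicable transition. In the stochastic semantics of~\cite{nubots}, every applicable transition occurs at rate~$1$.

\subsection{Rounds and decision problems}

\begin{definition}[Round]
A trajectory \emph{serves} a transition if it applies that transition, or contains a configuration in which the transition is not applicable. A \emph{round} is a trajectory that serves every transition applicable in its first configuration.
\end{definition}

Fairness is thus required of individual transitions, which are also the objects that carry rates in the stochastic semantics. Suppose that no transition stays applicable for a full time unit without being applied. Then every interval of unit length is a round. Conversely, $R$ consecutive rounds can be spread over $R/2$ time units in this way, since a transition that becomes applicable in one round is served by the end of the next.

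The input $x\in\{0,1\}^n$, with $n\ge1$, is given as $n$ monomers in a row, rigidly bonded in a line, whose states are the bits of $x$.

\begin{definition}[Deciding in rounds]\label{def:decide}
A rule set \emph{decides $L$ in $R(n)$ rounds} if, for every input $x$ of length $n$, every concatenation of $R(n)$ rounds that starts at the input line ends with a single monomer, whose state is $\mathrm{accept}$ if $x\in L$ and $\mathrm{reject}$ otherwise. No rule applies to these two states. The rule set \emph{uses $m(n)$ monomers} if no reachable configuration has more.
\end{definition}

\begin{lem}\label{lem:time}
A rule set that decides $L$ in $R$ rounds with $m\ge2$ monomers decides it in expected time $O(R\log m)$.
\end{lem}

\begin{proof}
At the start of a round $O(m)$ transitions are applicable. Each is still unserved after time $t$ with probability at most $e^{-t}$. By a union bound, the round is complete in expected time $O(\log m)$.
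\end{proof}

\subsection{Boolean circuits and the class \NC}\label{sec:facts}

$\NC^i$ consists of the languages, and functions, computed by logspace-uniform circuits of bounded fan-in, polynomial size and depth $O(\log^i n)$, and $\NC=\bigcup_i\NC^i$. A configuration is given to a circuit as a table of the contents of a square that contains it. Reachability, strong components, and shortest paths with polynomially bounded integer weights and no negative cycles are computable in $\NC^2$ by repeated squaring. We also use the following results.
\begin{enumerate}
\item[(F1)] A minimum-cost flow in a planar directed network, with polynomially bounded integer capacities, vertex demands and non-negative costs, can be computed in \NC{} (Sankowski~\cite{sankowski}).
\item[(F2)] Functions in $\NC^i$, for $i\ge1$, are computable in space $O(\log^i n)$ (Borodin~\cite{borodin}).
\item[(F3)] Alternating Turing machines with random access to their input decide every language of \NC{} in logarithmic space and polylogarithmic time (Ruzzo~\cite{ruzzo}). They decide every language of \polyL{} in polylogarithmic time and every language of \PSPACE{} in polynomial time (Chandra, Kozen and Stockmeyer~\cite{cks}).
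\item[(F4)] Evaluating monotone Boolean circuits is \PT-complete (Goldschlager~\cite{goldschlager77}).
\end{enumerate}

\section{Example: insertion in a constant number of rounds}\label{sec:example}

The rule sets of this section and Section~\ref{sec:atm} use only rigid bonds and keep the bond graph connected. An agitation then translates the whole configuration, so we can ignore agitation and work up to translation. A movement on a bond is unblocked exactly when the bond is a bridge of the bond graph and moving one side causes no collision with the other. Both choices of arm give the same result, and we say that the bond is \emph{rotated}.

We describe rules as steps taken by a monomer. Its state records the next step and the direction of its partner, and there is one rule for each permitted state of the partner. Suppose that a step stays possible until it is taken, and that meanwhile the two monomers change state $O(1)$ times. Then the step is taken within $O(1)$ rounds, because every complete round either takes it or changes one of the two states.

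Let $X$ be a monomer of a horizontal line and let $Y$ be its right neighbour. An \emph{insertion}, in the manner of~\cite{nubots}, has five steps.
\begin{enumerate}
\item $X$ creates a monomer $H$ in direction $\vy$, bonded to $X$.
\item $H$ bonds to $Y$, which is in direction $-\vw$.
\item $X$ breaks its bond to $Y$.
\item The bond from $H$ to $Y$ is rotated from $-\vw$ to $\vx$.
\item The bond from $X$ to $H$ is rotated from $\vy$ to $\vx$.
\end{enumerate}
Between steps, $X$ and $H$ pass control to each other by state changes. The routine never changes the state of $Y$. Running it backwards is a \emph{deletion} of $H$. The \emph{abscissa} of a point $(p,q)$ is $p+q/2$, its horizontal position in the usual drawing of the grid.

\begin{lem}\label{lem:insert}
Let insertions and deletions run concurrently on a line, with no monomer acting as $X$ or $H$ in two of them at once. Then no step is ever blocked, abscissas increase strictly along the line, and no monomer goes below the row of the leftmost one.
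\end{lem}

\begin{proof}
List the monomers along the line, with each $H$ between its $X$ and $Y$. Whatever steps have been taken, consecutive monomers differ by $\vx$, $\vy$ or $-\vw$, and each $-\vw$ directly follows a $\vy$. This gives the last two claims and excludes collisions. The bonds rotated in steps 4 and 5 are bridges.
\end{proof}

For example, if every monomer performs one insertion, and the last one simply creates a neighbour, then the line doubles its length in $O(1)$ rounds.

\section{Multiple applications of the movable set}\label{sec:movable}

\subsection{The constraint graph}

Fix a direction. By rotating the grid we may assume that it is $\vx$. The arm and base of a movement in this direction lie in adjacent rows. Movements and agitations in direction $\pm\vx$ keep every monomer in its row and preserve the order within each row. We describe what they can do by difference constraints, as is done in layout compaction~\cite{liaowong}. Let $p(X)$ be the first coordinate of monomer $X$. The \emph{constraints} of a configuration $C$ are the following.
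\begin{itemize}
\item If $Y$ is the next monomer to the right of $X$ in its row, then $p(X)-p(Y)\le-1$.
\item If $X$ and $Y$ share a rigid bond, or a flexible bond within a row, then $p(X)-p(Y)$ equals its present value. We write this as two inequalities.
\item If $X$ and $Y$ share a flexible bond and $X$ is in the row above $Y$, then $-1\le p(X)-p(Y)\le0$.
\end{itemize}
The \emph{constraint graph} $G(C)$ has an arc $X\to Y$ for each inequality $p(X)-p(Y)\le\gamma$. The arc has \emph{constant} $\gamma$ and \emph{slack} $s=\gamma-p(X)+p(Y)\ge0$. The graph is planar, since each arc runs along a grid edge or along an empty stretch of a row. An arc of slack $0$ is \emph{tight}. Let $Z(C)$ be the graph of tight arcs and let $N(X)$ be the set of monomers reachable from $X$ in it. A set is \emph{closed} in a digraph if no arc leaves it.

A set is $\vx$-closed exactly when it is closed in $Z(C)$. Hence an agitation of $A$ moves $N(A)$, and a movement is blocked exactly when a tight path leads from its arm to its base without using their bond. For direction $-\vx$ the same holds with all arcs reversed.

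A \emph{displacement} is an integer function $d$ on the monomers. It \emph{satisfies} an arc $X\to Y$ of slack $s$ if $d(X)-d(Y)\le s$, and it is \emph{feasible} if it satisfies all arcs. Since $s\ge0$, if $d$ satisfies an arc then so do $\min(d,k)$ and $\max(d-k,0)$ for every integer $k$.

\subsection{Proof of Theorem~\ref{thm:list}}

\begin{proof}[Proof of part (a)]
Let the list be $\tau_1,\dots,\tau_k$, let $A_t$ be the arm or agitated monomer of $\tau_t$, and suppose first that the list is applicable. The state of a monomer at any time is given by the last rule that acted on it, or else by the input. The same holds for the bond type of a pair, and for the orientation of a rigid bond. So we can write down, for all $t$ in parallel, the arcs and constants in force just before $\tau_t$. If $\tau_t$ is a movement we omit the arcs of its own bond. Let $D_t(X,Y)$ be the least sum of constants along a walk from $X$ to $Y$ with at most $m$ of these arcs, where $m$ is the number of monomers. If $p_t$ gives the coordinates after $\tau_t$, then
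\begin{equation}\label{eq:maxplus}
p_t(Y)=\max_X\bigl(p_{t-1}(X)+[X=A_t]-D_t(X,Y)\bigr).
\end{equation}
Indeed, the term for $X$ equals $p_{t-1}(Y)+[X=A_t]$ minus the least total slack of a walk from $X$ to $Y$. So the maximum is $p_{t-1}(Y)+1$ if a tight path leads from $A_t$ to $Y$, and is $p_{t-1}(Y)$ otherwise.

Equation~\eqref{eq:maxplus} is a product with a known matrix over the max-plus semiring. All finite entries are polynomially bounded, so one matrix product is in $\NC^1$ and all prefix products are in $\NC^2$. For an arbitrary list we compute the vectors $p_t$ in the same way, and check for all $t$ in parallel that $\tau_t$ is applicable in the configuration described by $p_{t-1}$. By induction on $t$, all checks succeed if and only if the list is applicable.
\end{proof}

\begin{proof}[Proof of part (b)]
Each transition is one reachability computation, so the problem is in \PT. For hardness we use two rules, which rotate a rigid bond from $\vy$ to $\vw$ and from $\vw$ to $\vy$. A \emph{rod} is a rigid line of at least two monomers in direction $\vy$. Two movements on its top bond shift a rod by one unit. To go left the top monomer moves and the rest follows, and to go right the order is reversed.

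Take a monotone circuit of fan-in two with nodes $1,\dots,g$ in topological order. Node $i$ has a rod $R_i$ in rows $2i$ and $2i+1$, with first coordinate $3+r_i$. The bit $r_i$ is initially $1$ for a true input and $0$ for every other node. A long rod, the \emph{bus}, occupies rows $0,\dots,2g+2$ and has first coordinate $b\in\{0,1\}$. A last rod $Q$ lies in rows $0$ and $1$ with first coordinate $-1$. Distinct rods are not bonded. The following sequences of shifts are never blocked, and have the stated effect and no other.
\begin{center}
\begin{tabular}{ll}
$Q$ right, $Q$ left & $b:=1$\\
$R_i$ left twice, $R_i$ right twice & $b:=b\wedge r_i$\\
$R_i$ left, bus right, bus left, $R_i$ right & $r_i:=r_i\vee b$
\end{tabular}
\end{center}
Together they perform $r_i:=r_i\vee(r_j\wedge r_k)$. An AND gate takes one such assignment, and an OR gate takes two with $j=k$. Transitions name monomers and not positions, so the list is computable in logspace. The final position of the output rod gives the value of the circuit, and (F4) applies.
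\end{proof}

\section{Fast parallel simulation of a round}\label{sec:round}

A \emph{batch} in a configuration $C$ is a set $I$ of applicable movements that have the same rule and direction and act on pairwise disjoint pairs of monomers. We take the direction to be $\vx$. Member $i$ has arm $A_i$ and base $B_i$, and for a displacement $d$ we put
\[
\delta_i(d)=d(A_i)-d(B_i).
\]
The \emph{twin} of a movement is obtained by exchanging arm and base, and has the opposite direction. A movement is applicable exactly when its twin is, and applying either makes both inapplicable. So serving one serves the other.

Our aim is to serve a batch in \NC. It suffices to produce suitable lists of transitions, each in one direction, because Theorem~\ref{thm:list}(a) computes their effect. We use flows through the following standard consequence of duality.

\begin{lem}\label{lem:lp}
Let $G$ be a planar digraph with polynomially bounded non-negative integer slacks, and let $A_i\to B_i$, for $i\in I$, be vertex-disjoint arcs of $G$. A feasible displacement $d$ that maximises $\sum_{i\in I}\delta_i(d)$ can be found in \NC.
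\end{lem}

\begin{proof}
Use the slacks as costs, and let $f$ be an uncapacitated minimum-cost flow with supply $1$ at each $A_i$ and demand $1$ at each $B_i$. Some optimal flow is a sum of $|I|$ simple paths, so we can find $f$ by (F1) with all capacities equal to $|I|$. Every feasible $d$ has
\[
\sum_i\delta_i(d)=\sum_{X\to Y}f(X,Y)\,\bigl(d(X)-d(Y)\bigr)\le\mathrm{cost}(f).
\]
For each arc of slack $s$ that carries flow, add the reverse arc with cost $-s$. As $f$ is optimal, there is no negative cycle. Let $d(X)$ be the least cost of a walk that starts at $X$. Then $d$ is feasible, with equality on every arc that carries flow, so it attains the bound.
\end{proof}

\subsection{Movements on rigid bonds}

Let $I$ be a batch whose pairs are rigidly bonded in $C$. Its rule replaces each of these bonds by a \emph{new bond}, which may be of any type. The arcs of $G(C)$ that do not come from the bonds of $I$ are called \emph{outer} arcs. The first lemma lets us certify an order of movements without knowing where the monomers are.

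\begin{lem}\label{lem:test}
Suppose that, starting from $C$, exactly the members of $P\subseteq I$ have been applied. Then $i\in I\setminus P$ is applicable if and only if there is a displacement $e$ such that
\begin{enumerate}
\item[(a)] $e$ satisfies all outer arcs;
\item[(b)] $\delta_i(e)=1$, and $\delta_j(e)=0$ for all $j\in I\setminus(P\cup\{i\})$;
\item[(c)] for all $j\in P$, $\delta_j(e)=1$ if the new bond is rigid, and $\delta_j(e)\in\{0,1\}$ if it is flexible.
\end{enumerate}
\end{lem}

\begin{proof}
The states, bond and orientation of pair $i$ are as in $C$, so only blocking matters. Apart from $\delta_i(e)=1$, the conditions say that the coordinates of $C$, shifted by $e$, obey all current constraints other than those of bond $i$. If $i$ is applicable, take for $e$ the total displacement after applying it. If $i$ is blocked, add the constraints along a tight path from $A_i$ to $B_i$ that avoids their bond. The sum says that $\delta_i(e)$ is at most its current value, which is $0$.
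\end{proof}

For $J\subseteq I$, let $Z_J$ be $Z(C)$ without the arcs $A_j\to B_j$ for $j\in J$. We call $I$ \emph{orderable} if, for every $J\subseteq I$, no two arms of $J$ are reachable from each other in $Z_J$. The next proof adapts the use of a root to classify the strong bridges of a digraph~\cite{ils}.

\begin{lem}\label{lem:half}
In \NC{} we can find $I'\subseteq I$ with $|I'|\ge|I|/2$ such that $I'$, or the batch of its twins, is orderable.
\end{lem}

\begin{proof}
Choose a root in each strong component of $Z(C)$. The monomers $A_i$ and $B_i$ lie in one component; let $\rho_i$ be its root. Call $i$ \emph{outward} if every tight path from $A_i$ to $\rho_i$ uses the arc $A_i\to B_i$. If $i$ is not outward, then every tight path from $\rho_i$ to $B_i$ uses that arc, for otherwise $i$ would be blocked. This says that the twin of $i$ is outward in the reversed graph. So it suffices to show that a batch of outward movements is orderable.

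Suppose that $i\ne j$ are in $J$ and that $A_i$ and $A_j$ are reachable from each other in $Z_J$. They have the same root $\rho$. Take a shortest tight path from the set $\{A_i,A_j\}$ to $\rho$, and say that it starts at $A_i$. It does not visit $A_j$. Precede it by a path of $Z_J$ from $A_j$ to $A_i$. We get a tight walk from $A_j$ to $\rho$ that avoids the arc $A_j\to B_j$, so $j$ is not outward.
\end{proof}

Let $I$ be orderable and let $J\subseteq I$. For $j\in J$ let $N_j$ be the set reachable from $A_j$ in $Z_J$. The \emph{standard order} of $J$ sorts it by non-decreasing $|N_j|$. Number $J$ as $1,2,\dots$ in this order and put $W_t=N_1\cup\dots\cup N_t$. Then
\begin{equation}\label{eq:order}
W_t\text{ is closed in }Z_J,\qquad\text{and for }j\in J\text{ we have }A_j\in W_t\text{ if and only if }j\le t.
\end{equation}
For if $A_j\in N_i$ with $i<j$, then $N_j\subseteq N_i$ and $|N_j|\ge|N_i|$. So $N_j=N_i$, and the two arms would be reachable from each other.

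\begin{lem}\label{lem:rigid}
A batch on rigid bonds can be served in \NC.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:half} it is enough to serve an orderable batch $I$. We then discard the members that are served or no longer applicable, and repeat $O(\log m)$ times.

\paragraph{The new bond is flexible or null.}
We apply all of $I$ in standard order. For the $t$th member use Lemma~\ref{lem:test} with the indicator function $e=\mathbf{1}_{W_t}$. Condition (a) holds because no tight outer arc leaves $W_t$. The arcs $B_j\to A_j$ are in $Z_I$, so by~\eqref{eq:order} neither monomer of a later pair is in $W_t$, and $\delta_j(e)\in\{0,1\}$ for earlier pairs. For the same reason $B_t\notin W_{t-1}$. Also $B_t\notin N_t$, since $t$ is applicable in $C$. Hence $\delta_t(e)=1$.

\paragraph{The new bond is rigid: choosing the movements.}
In $G(C)$, raise the slack of every arc $A_i\to B_i$ with $i\in I$ to $1$. The feasible displacements are now those that satisfy the outer arcs and have $\delta_i\in\{0,1\}$ for all $i\in I$. Let $d$ be an optimal one from Lemma~\ref{lem:lp}, and put
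\[
F=\{i\in I:\delta_i(d)=1\},\qquad F_k=\{i\in F:d(A_i)=k\}.
\]
We apply the sets $F_k$ in increasing order of $k$, each in its standard order. We show below that this is possible. Afterwards no member of $I\setminus F$ is applicable, since Lemma~\ref{lem:test} would give a feasible displacement of value $|F|+1$. So all of $I$ is served.

\paragraph{The new bond is rigid: correctness of the order.}
Fix $k$, and let $J=F_k$ and $U=\{X:d(X)\ge k\}$. The set $U$ is closed in $Z_J$. Indeed, $d$ does not decrease along tight outer arcs or along arcs $B_j\to A_j$, and an arc $A_j\to B_j$ leaves $U$ only if $j\in F_k$. Since $U$ contains the arms of $J$, every set $W_t$ of~\eqref{eq:order} is contained in $U$. For the $t$th member of $J$ we use Lemma~\ref{lem:test} with
\[
e=\min(d,k-1)+\mathbf{1}_{W_t}.
\]
Let $X\to Y$ be an outer arc of slack $s$. It is satisfied by $\min(d,k-1)$, so we need only consider $X\in W_t$ and $Y\notin W_t$. Then $s\ge1$, because $W_t$ is closed, and
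\[
e(X)-e(Y)=\max\bigl(1,\,k-d(Y)\bigr)\le\max\bigl(1,\,d(X)-d(Y)\bigr)\le s.
\]
This proves (a). If $j\in I\setminus J$, then both arcs of bond $j$ are in $Z_J$, so $W_t$ contains both of its monomers or neither. Hence $\delta_j(e)=\delta_j(\min(d,k-1))$, which is $1$ if $j\in F_{k'}$ for some $k'<k$ and is $0$ otherwise. If $j\in J$, then $\min(d,k-1)$ equals $k-1$ on both monomers, and $B_j\notin U$. By~\eqref{eq:order}, $\delta_j(e)$ is $1$ for $j\le t$ and $0$ for $j>t$. This proves (b) and (c).
\end{proof}

\subsection{Movements on flexible and null bonds}

If a member of a batch acts on a flexible bond, then its arc $B_i\to A_i$ is tight and its arc $A_i\to B_i$ has slack $1$. For a null bond there are no arcs. In both cases the movable set is $N(A_i)$, and $B_i\notin N(A_i)$.

\begin{lem}\label{lem:sweep}
Let $A_1,\dots,A_k$ be monomers of $C$, put $W_t=N(A_1)\cup\dots\cup N(A_t)$, and suppose that $A_t\notin W_{t-1}$ for all $t$. Let $\tau_1,\dots,\tau_k$ be the agitations of these monomers in direction $\vx$, or else a batch on flexible bonds with these monomers as arms. If the batch makes its bonds rigid, suppose also that none of its bases is in $W_k$. Then $\tau_1,\dots,\tau_k$ are applicable in this order, and $\tau_t$ moves exactly $W_t\setminus W_{t-1}$.
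\end{lem}

\begin{proof}
By induction, the displacement before $\tau_t$ is $\mathbf{1}_{W_{t-1}}$. Arcs with both ends outside $W_{t-1}$ are as in $C$. Arcs that enter $W_{t-1}$ have positive slack, except for arcs of newly rigid bonds, and those start outside $W_k$. Since $W_{t-1}$ is closed in $Z(C)$, a path of $Z(C)$ that ends outside $W_{t-1}$ avoids it altogether. So the set now reachable from $A_t$ by tight arcs is $N(A_t)\setminus W_{t-1}$. If $\tau_t$ is a movement, this set does not contain $B_t$. Moreover $B_t\notin W_{t-1}$, because the arc $B_t\to A_t$ is tight in $C$. So pair $t$ has not moved, and $\tau_t$ is applicable.
\end{proof}

\begin{lem}\label{lem:loose}
The following can be served in \NC: in Model A, any batch on flexible or null bonds; in Model B, any batch on flexible bonds whose new bond is not rigid.
\end{lem}

\begin{proof}
Choose one member for each distinct set $N(A_i)$, and sort the chosen members by $|N(A_i)|$. As in~\eqref{eq:order}, their arms satisfy $A_t\notin W_{t-1}$. Apply Lemma~\ref{lem:sweep}, to the agitations of these arms in Model A and to the movements themselves in Model B. Let $i$ be any member of the batch, with $N(A_i)=N(A_t)$. Then $A_i\notin W_{t-1}$, since $A_t$ is reachable from $A_i$. So $\tau_t$ moves $A_i$ but not $B_i$. The relative position of the pair is therefore wrong for $i$ either just before $\tau_t$ or just after it.
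\end{proof}

This finishes the treatment of batches in Model A. One case remains for Model B. It is harder than the rigid case because a flexible bond can be extended by a pull from elsewhere, which disables its movement. We apply only a constant fraction of an optimal set of movements, and iterate.

\begin{lem}\label{lem:flex}
A batch on flexible bonds whose new bond is rigid can be served in \NC{} without agitation.
\end{lem}

\begin{proof}
Call two members \emph{parallel} if their arms lie in the same strong component of $Z(C)$ and so do their bases. A feasible displacement is constant on strong components, so parallel members have the same value of $\delta$, which is $0$ or $1$. Let $\Phi$ be the largest number of parallel classes that have $\delta=1$ under one feasible displacement. If the batch is non-empty then $1\le\Phi\le m$.

We will find at least $\Phi/12$ pairwise non-parallel members that can be applied one after another, either all as they are or all as twins. This is enough, for the following reason. Apply them, and discard all members that are no longer applicable, which includes their parallel classes. These movements only strengthen constraints, so tight cycles stay tight and parallel members stay parallel. An optimal displacement for the remaining batch, added to the displacement so far, is feasible for $C$. Hence the new value of $\Phi$ is at most $11\Phi/12$, and after $O(\log m)$ repetitions the batch is empty.

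\paragraph{Choosing the movements.}
Apply Lemma~\ref{lem:lp} to one member of each class, to get a displacement $d$ with $\delta=1$ on $\Phi$ classes. Contract the strong components of $Z(C)$ in the planar graph $G(C)$. Each class joins two different components by a tight arc from base to arm, so no two classes join the same two components. A simple planar graph with $\Phi$ edges has at least $\Phi/3$ vertices. So the arms of these classes, or their bases, meet at least $\Phi/6$ components. By passing to twins, and replacing $d$ by $-d$, we may assume that the arms do. After adding a constant to $d$, we obtain a set $J$ of at least $\Phi/12$ members such that
\begin{quote}
the arms of $J$ lie in different strong components of $Z(C)$, and for every $j\in J$ we have $\delta_j(d)=1$ and $d(A_j)$ is even.
\end{quote}

Give each arc $B_j\to A_j$ with $j\in J$ the weight $-1$, and give every other arc of $G(C)$ its slack as weight. On every arc $X\to Y$ the difference $d(X)-d(Y)$ is at most the weight, so there is no negative cycle. Let $-e(Y)$ be the least weight of a walk that ends at $Y$, where the empty walk is allowed. Then $e\ge0$, and $e(X)-e(Y)$ is at most the weight on every arc. In particular $e$ is feasible and $\delta_j(e)=1$ for $j\in J$. Call an arc \emph{exact} if $e(X)-e(Y)$ equals its weight. Every monomer is reachable by exact arcs from a monomer with $e=0$. For $k\ge1$ put
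\[
U_k=\{X:e(X)\ge k\},\qquad J_k=\{j\in J:e(A_j)=k\}.
\]
The sets $J_k$ partition $J$.

\paragraph{No closed walk of exact arcs inside $U_k$ contains two arms of $J_k$.}
Such a walk has weight $0$. So $d(X)-d(Y)$ also equals the weight on each of its arcs, and $d-e$ is constant along it. Follow the walk from an arm $A_j$ of $J_k$. Until the first negative arc, $e$ cannot increase and cannot drop below $k$, so it equals $k$. If there is a negative arc, and $B_l\to A_l$ is the first, then $d(A_l)=d(A_j)+1$. This is impossible because both values are even. So all arcs of the walk have weight $0$, and the walk lies in one strong component of $Z(C)$. That component contains only one arm of $J$.

\paragraph{Applying the movements.}
We apply the sets $J_k$ in decreasing order of $k$. We claim that when the turn of $J_k$ comes, the displacement from $C$ is $e_k=\max(e-k,0)$. This is true for $k=\max e$. Assume it for some $k\ge1$, and let $C_k$ be the configuration at that moment. The members applied so far are exactly the members of $J$ with both monomers in $U_k$.

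The displacement $e_{k-1}=e_k+\mathbf{1}_{U_k}$ is feasible for $C$ and has $\delta_j=1$ for the applied members. Hence $U_k$ is closed in $Z(C_k)$. On $U_k$ we have $e_k=e-k$, so the tight arcs of $C_k$ inside $U_k$ are the exact arcs. An exact path can enter $U_k$ only by an arc $B_j\to A_j$ with $j\in J_k$. Therefore $U_k$ is precisely the set reachable in $Z(C_k)$ from the arms of $J_k$.

The pairs of $J_k$ have not moved, and their bases are outside $U_k$, so $J_k$ is a batch in $C_k$. By the previous step, no two of its arms are reachable from each other in $Z(C_k)$. Sort it by the number of monomers reachable from the arm. Lemma~\ref{lem:sweep}, used in $C_k$, shows that all of $J_k$ is applicable in this order and that altogether it shifts $U_k$ by one unit. The displacement becomes $e_{k-1}$, which proves the claim. The orders depend only on $e$ and the exact arcs, so they can be computed for all $k$ in parallel.
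\end{proof}

\subsection{Proof of Theorem~\ref{thm:round}}

\begin{proof}
Colour each local transition and each movement that is applicable in $C$. The colour consists of the rule, the choice of arm if there is one, and the coordinates modulo $2$ of the point at which $s_1$ is matched in $C$. There are $O(1)$ colours. Transitions of one colour act on disjoint pairs of points.

First go through the colours of local transitions. For each colour, apply those transitions that are still applicable. Nothing has moved, so they do not affect each other and can be computed simultaneously. New monomers appear only on or next to points occupied in $C$, so there are now at most $7m$ monomers.

Next go through the colours of movements. The movements of a colour that are still applicable form a batch. In Model A we serve it by Lemma~\ref{lem:rigid} or~\ref{lem:loose}, and in Model B by Lemma~\ref{lem:rigid}, \ref{lem:loose} or~\ref{lem:flex}. This takes at most one transition for each member. Finally, in Model A, go through the six directions and agitate every monomer once, using Theorem~\ref{thm:list}(a).

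Every transition applicable in $C$ has now been served. We used $O(m)$ transitions, and $O(\log m)$ stages that each consist of $\NC^2$ computations and at most one use of (F1). The rule set affects only the constant factors.
\end{proof}

\section{Fast simulation of alternating Turing machines}\label{sec:atm}

We go through an intermediate model.

\begin{definition}[Two-string machine]
A two-string machine has an upper and a lower string over a finite alphabet, and a deterministic one-tape Turing machine called the \emph{controller}. On input $x$ the strings start as ${\triangleright}\,x\,\$$ and ${\triangleright}\,\$$, and the controller's tape is blank. In one step the controller makes a move of its own, or applies to one string an instruction from a fixed finite list. There are two kinds of instruction.
\begin{itemize}
\item \emph{Read.} For all $i$, replace the $i$th letter $a$ by $f(a,b)$. Here $b$ is the \emph{facing} letter, that is, the $i$th letter of the other string, or a blank if there is none.
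\item \emph{Expand.} Replace every letter $a$ by a word $h(a)$ of length one or two.
\end{itemize}
The controller then receives one bit, which is a function of the last letter of that string. This function, and $f$ or $h$, are specified by the instruction.
\end{definition}

\subsection{Using synchronization to execute an instruction}

\begin{lem}\label{lem:machine}
Suppose that a two-string machine decides $L$ in $t(n)$ steps with strings of length at most $m(n)$. Then some rule set decides $L$, in both Models A and B, in $O(t+\log m)$ rounds with $O(t+m)$ monomers.
\end{lem}

\begin{proof}
We use the conventions of Section~\ref{sec:example}.

\paragraph{Layout.}
A letter is stored in a \emph{cell} of three consecutive monomers, and is visible in the state of the middle one. The upper string is a line of cells that runs to the right from $(0,0)$. The lower string runs to the right from $(0,-1)$, so facing cells have adjacent middle monomers. The controller's tape runs to the left from $(-1,0)$, and the monomer there is bonded to the first monomer of each line. The two lines are not otherwise bonded. A move of the controller takes $O(1)$ local rules. We describe the upper line; the lower line uses the mirror image of these routines in a horizontal axis.

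A cell, with the $O(1)$ temporary monomers it creates, runs a sequential finite-state program by passing a token among its monomers. It knows whether it is first or last in its line. Two neighbouring cells \emph{meet} by one rule that acts on two adjacent monomers, one from each cell, when both are flagged as ready for that step. A cell raises its flags on both sides and then waits, without changing state, for the meetings.

\paragraph{Sending a bit.}
In a \emph{beat} the first or the last cell, called the sender, communicates one bit to the whole line. This is the shift synchronization of~\cite{nubots}. As in~\cite{cxw} we let it carry a bit, which here is the direction of the shift. Each cell does the following.
\begin{enumerate}
\item Build a \emph{cap}, a rigid row of three monomers in direction $\vy$ from those of the cell. One bond, the \emph{anchor}, joins the middle monomer of the cell to the cap. It has direction $\vy$, except that a sender of bit $1$ uses direction $\vw$.
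\item Meet each neighbour and bond the two caps together.
\item The sender rotates its anchor, from $\vy$ to $\vw$ or from $\vw$ to $\vy$. Every other cell breaks its anchor.
\item Every other cell waits until the monomer in direction $\vy$ from its middle is an end monomer of its cap. Which end it is gives the bit. The cell bonds to that monomer.
\item Meet each neighbour and break the bond between the two caps.
\item Delete the cap, leaves first. Then meet each neighbour.
\end{enumerate}
Consider a maximal chain of bonded caps before the rotation. Either it contains the sender's cap, or its cell nearest to the sender has not finished step 2. In both cases the chain is anchored, so the bond graph stays connected and each cap stays above its cell. If the sender is at step 3 and its chain does not span the line, then the far end of that chain is anchored too. Hence the sender's anchor is a bridge exactly when all other cells have finished step 3. At that point the line is straight and the caps are alone in their row. The rotation is then applicable, and shifts all caps by one unit. Step 5 separates only caps that are both anchored again, so it also preserves connectivity.

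\paragraph{Executing an instruction.}
The controller gives the name of the instruction to the first cell, which sends it in a fixed number of beats. Each cell then does its work. To read, its middle monomer inspects the facing point. To expand into two letters, the cell inserts three monomers between its first and last monomer and then divides into two cells. After its work, each cell enters one more beat, in which the last cell sends the reply. The rotation of this beat happens only when all work is done, and only then does the first cell pass the reply to the controller. So during a read both lines are straight, and the letters being read do not change.

Some cells may have caps while others insert. Every cell, with its unshifted cap, occupies its own interval of abscissas. A shifted cap reaches only into the interval of a neighbour, and by step 6 that neighbour does nothing further until the cap is gone. So caps always have room to be built. Also, no cap or bond between caps passes over a bond at which an insertion takes place. Hence that insertion rotates bridges, and everything to its left has smaller abscissa than everything to its right. As in Lemma~\ref{lem:insert}, it is never blocked. The upper line stays in rows $\ge0$ and the lower line in rows $\le-1$, so they do not collide.

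\paragraph{Initialisation.}
Each input monomer first tests whether the points to its left and right are empty. An insertion by its left neighbour does not spoil this test, since the point in direction $-\vx$ from $Y$ is occupied throughout an insertion. The monomer then forms a cell by inserting two monomers on its right. The rightmost monomer instead creates these two monomers, and the cell for $\$$, by local rules. The leftmost also creates the cell for $\triangleright$, the controller and the lower line. The controller begins with an instruction that changes nothing in the upper string. The reply shows that initialisation is complete.

\paragraph{Final steps.}
When the controller has its answer, it sends a halt instruction to both lines. On finishing the last beat of that instruction, a cell marks its monomers as \emph{free}. One rule locks two consecutive free monomers of a line. The left one then deletes the right one and becomes free again. This is a deletion as in Lemma~\ref{lem:insert}, unless the right one is the last of its line, in which case it is removed directly and the left one becomes last. Within $O(1)$ rounds, at least one of any two consecutive monomers takes part in a completed deletion. Indeed, if both are free then the transition that locks them must be served, and this requires one of them to be locked. So the length falls by a constant factor every $O(1)$ rounds. When each line is a single monomer, the controller removes both, erases its tape from the far end, and leaves the answer in its last monomer.

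\paragraph{Round, monomer and state analysis.}
During one instruction each cell takes $O(1)$ steps and each monomer changes state $O(1)$ times. Every step stays possible once its waiting condition holds. That condition refers only to earlier steps of the common program, if we place the sender's rotation after step 3 of the other cells. By induction along the program, all cells finish each step $O(1)$ rounds after all have finished the previous one. So an instruction takes $O(1)$ rounds, and so does initialisation. The final steps take $O(t+\log m)$ rounds. There are $O(1)$ monomers for each letter and tape square, and finitely many states.
\end{proof}

\subsection{Evaluating all configurations in parallel}

Let $\ell=\lceil\log_2(n+1)\rceil$. We take alternating machines to have a binary work tape and an $\ell$-bit index tape. A move may depend on the symbol of $x\$\$\cdots$ that the index tape addresses, and a non-halting configuration has two successors.

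\begin{lem}\label{lem:atm}
Let an alternating machine decide $L$ in space $S\ge\ell$ and time $T$, where $S$ and $T$ are functions of $\ell$ that are computable in time $S^{O(1)}$. Then a two-string machine decides $L$ in $T\cdot S^{O(1)}$ steps with strings of length $T\cdot2^{O(S)}$.
\end{lem}

\begin{proof}
Code a configuration as an integer of $K=O(S)$ bits. The top $\ell$ bits are the index tape. The other bits hold the work tape, the state and the head positions.

\paragraph{Setting up.}
Repeatedly double the letters $\$$ of the lower string, until a read shows that the last upper letter faces a letter. This takes $\ell$ doublings, so the controller learns $\ell$. Double the upper $\$$ in the same way $\ell$ times, and mark as inert all upper letters that face nothing. After $\triangleright$, both strings now have a \emph{block} of $2^{\ell}$ letters. Double all letters of both blocks $K-\ell$ times. Position $a\in\{0,\dots,2^K-1\}$ of the upper block then holds the input symbol addressed by the top $\ell$ bits of $a$.

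\paragraph{Vector operations.}
The letters carry a constant number of extra bits, and so the upper block holds a constant number of bit vectors of length $2^K$. A pointwise Boolean operation on vectors is one instruction.

For any $\Delta\le2^K$, we can insert $\Delta$ padding letters after $\triangleright$ with $O(K)$ instructions. Go through the binary digits of $\Delta$ from the top. For each digit, double the new padding letters, and let $\triangleright$ emit one more if the digit is $1$. At the end mark them as old. To shift a vector right by $\Delta$, copy it to the lower block, pad the lower string by $\Delta$, read the vector back, and pad the upper string by $\Delta$ to align the blocks again. Positions that do not face the lower block read $0$. Padding the upper string first gives a left shift.

Shifting the all-ones vector by one and negating gives the indicator of position $0$. From this we get the indicator of all positions with prescribed values in prescribed bits. For each unprescribed bit $j$, take the OR of the vector with its shift by $2^j$. Then shift by the number formed by the prescribed bits.

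\paragraph{Simulation.}
Let $v_t$ be a vector that says, for each valid code, whether that configuration accepts within $t$ moves. A \emph{situation} consists of a state, the two head positions, the two scanned bits and the addressed input symbol. There are $S^{O(1)}$ situations, and we can compute the indicator vector of each. In particular we can compute $v_0$. In a given non-halting situation, the successors of the configuration with code $a$ have codes $a+\Delta_1$ and $a+\Delta_2$, where $\Delta_1$ and $\Delta_2$ depend only on the situation. So on the positions of that situation, $v_{t+1}$ is the AND or the OR of two shifts of $v_t$. Going through all situations, we obtain $v_{t+1}$ from $v_t$ in $S^{O(1)}$ steps.

After $T$ iterations, shift the entry for the initial configuration to position $2^K-1$ and let the lower string read it. That position is the last letter of the lower string, so the controller receives the answer. There are $T\cdot S^{O(1)}$ shifts, and each adds at most $2^K$ letters to each string.
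\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
\textbf{From machines to nubots.}
Combine (F3) with Lemmas~\ref{lem:atm} and~\ref{lem:machine}. We get $T\cdot S^{O(1)}$ rounds and $T\cdot2^{O(S)}$ monomers. For a suitable integer $k$, take $S=k\ell$ and $T=k\ell^k$ for a language in \NC, take $S=T=k\ell^k$ for \polyL, and take $S=T=2^{k\ell}$ for \PSPACE.

\paragraph{From nubots to machines.}
Let a rule set decide $L$ in $R$ rounds. We may increase $R$, so assume that it is at least $\log n$ and is easy to compute. Start from the input line and apply Theorem~\ref{thm:round} $R$ times. By Definition~\ref{def:decide}, the result is the correct answer monomer.

A round of $O(m)$ transitions increases the side of a bounding square by $O(m)$. So if the rule set uses $n^{O(1)}$ monomers and $R=\log^{O(1)}n$, then all tables have polynomial size. We are composing $R$ uniform circuits of polynomial size and depth $O(\log^c n)$, and so $L\in\NC$.

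In general, our rounds produce at most $7^Rn$ monomers, and the tables have size $2^{O(R)}$. By (F2), one round is computable in space $O(R^c)$. We compose the $R$ rounds by recomputing bits of the intermediate tables when they are needed. This gives
\begin{equation}\label{eq:space}
L\in\mathrm{DSPACE}\bigl(O(R^{c+1})\bigr),
\end{equation}
which proves the remaining two inclusions.
\end{proof}

The configurations of Lemma~\ref{lem:machine} are connected. Hence part 1 of Theorem~\ref{thm:main} also holds with polynomial area, the space measure of~\cite{cxw}, in place of polynomially many monomers.

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
By the space hierarchy theorem, some language $L'\in\PSPACE$ is not decidable in space $O(n)$. Reduce $L'$ to $L$ in logspace, with outputs of length $O(n^a)$ for an integer $a\ge1$. Put $\varepsilon=1/(a(c+1))$. If $L$ were decided in $O(n^{\varepsilon})$ rounds, then by~\eqref{eq:space} we could decide $L'$ in space $O(n)$.
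\end{proof}

\end{document}
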